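\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}

\title{Descent With Filtered Multipliers is Nearly Optimal:\\ Accelerating Max-Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex optimisation where each decision is an $\epsilon$-minimiser of the Lagrangian and the accumulated constraint values are known only up to a bounded, possibly adversarial, error $\sigma$. Valls and Leith showed that when scaled queues serve as multipliers, the time average of $k$ decisions has error $\epsilon+O(\sqrt{(1+\sigma)/k})$ for the best step size. We show that passing the measurements through a nonlinear filter reduces the second term to $O((1+\sigma)\log^2 k/k)$, while multiplying $\epsilon$ by a constant as close to one as desired. Queue occupancies are $O((1+\sigma)\log^2k)$. No smoothness, strong convexity, polyhedral structure or proximal step is needed, and the constants are polynomial in the number of constraints. The dependence on $k$ and $\sigma$ is optimal up to the logarithms, and no step size attains it without the filter.
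\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} this paper we ask how quickly descent with approximate multipliers can solve a convex optimisation. In each time slot a multiplier is announced, and a scheduler, or a population of users, replies with a decision that roughly minimises the Lagrangian. Every decision is carried out, so performance is measured by the plain time average. The effect of the decisions on the constraints is seen only through counters or queues, which are perturbed by discrete actions, bursty arrivals and delays.

The basic result for this setting is due to Valls and Leith \cite[Theorem 3]{vl}. Let $f$ be the objective and $g\preceq0$ the constraints, and suppose that
\begin{equation}\label{eq:vl}
\lambda_{k+1}=[\lambda_k+\alpha g(z_k)]^+,\qquad \|\tilde\lambda_k-\lambda_k\|_\infty\le\alpha\sigma_0,
\end{equation}
where $z_k$ minimises the Lagrangian at $\tilde\lambda_k$ to within $\epsilon$. Under the Slater condition, the average of $z_1,\dots,z_k$ has objective error $\epsilon+O(\alpha(1+\sigma_0)+1/(\alpha k))$. The best $\alpha$ gives $\epsilon+O(\sqrt{(1+\sigma_0)/k})$, and the queue $\lambda_k/\alpha$ is then of order $\sqrt k$. We keep the descent condition unchanged and alter the way the multiplier is computed from the measurements.

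Our contributions are the following.
\begin{enumerate}
\item A filter for which the error is $(1+\eta)\epsilon+O((1+\sigma)\log^2k/k)$ at every time $k$, where $\sigma$ bounds the measurement error and $\eta>0$ is any fixed number (Theorem \ref{th:main}). The constraint violation is $O((1+\sigma)\log^2k/k)$ and the queues are $O((1+\sigma)\log^2k)$, with no term in $\epsilon$. This holds for every convex problem satisfying the Slater condition.
\item Extensions to problems without a Slater point, and to discrete actions and delayed reports. Corollary \ref{cor:vl} obtains the new rate from the approximate multipliers (\ref{eq:vl}) themselves.
\item Lower bounds. Without a filter the order $\sqrt{(1+\sigma_0)/k}$ cannot be improved by any step size, and no rule improves on the order $(1+\sigma)/k$.
\end{enumerate}
The improvement has a price. The filter processes the $m$ measurements jointly and needs bounds on the problem data and on $\sigma$. Its constants grow like $m^{5/2}$, up to logarithms, and are numerically large. The measurements must also not be cut off by an empty queue; Section \ref{sec:ex} gives three ways to arrange this.

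\subsection{Related Work}
Max-weight scheduling originates in \cite{te}. Its connection with approximate multipliers is developed in \cite{vl14,vl,vl17}. For general convex problems, the dual subgradient and drift-plus-penalty methods reach accuracy $\zeta$ in $O(\zeta^{-2})$ slots \cite{no,neely14}. Faster rates are known under additional structure. With a unique multiplier, and after discarding a transient, \cite{shn} obtains $O(\zeta^{-1})$ for a locally polyhedral dual and $O(\zeta^{-3/2})$ for a dual with local quadratic growth. Polylogarithmic backlog for polyhedral duals appears in \cite{hn}, and constant regret for one constraint and strongly convex costs in \cite{jsa}. Yu and Neely \cite{yn1,yn2} obtain error $O(1/k)$ with bounded queues by minimising the Lagrangian plus a proximal term and maintaining exact virtual queues. Their bound is better than ours when both are possible, but neither is available in the present setting.

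Cutting-plane methods with accuracy certificates \cite{nor,gladin} recover a primal solution at a linear rate. They use the individual vectors $g(z_i)$ and choose averaging weights afterwards. With exact measurements one could replay stored decisions in those proportions. With error $\sigma$, however, measuring one $g(z_i)$ to accuracy $\zeta$ occupies about $\sigma/\zeta$ slots, so this plan has error of order $\zeta+\sigma/(\zeta k)$, again a square-root rate. Low-regret cutting-plane algorithms \cite{gollapudi,cai} bound the regret against an optimal multiplier. They also use individual subgradients, and this regret does not control the constraint violation.

Several of our tools are borrowed. Exponential Lyapunov functions are used to obtain logarithmic queues in \cite{neely06}. Enlarging an inscribed ellipsoid and counting steps by volume is a classical rounding argument \cite{gls}, and learning the shape of a level set from the covariance of visited points appears in \cite{kv}. We handle the constraint on the multiplier by a version of the reduction in \cite{co}. The new step is to show that saturation of an exponential controller certifies that the ellipsoid can be enlarged, even though no function value or individual subgradient is observed.

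\subsection{Notation}
Subscripts index time, and $x^{(j)}$ is element $j$ of vector $x$. The relations $\preceq,\succeq$ and the positive part $[\cdot]^+$ act element-wise, and $\1$ is the all ones vector. An unmarked norm is the Euclidean norm or the associated operator norm. We write $z^\diamond_k:=\frac1k\sum_{i=1}^kz_i$.

\section{Preliminaries}

\subsection{Convex Optimisation}
Problem $P$ is
\[
\underset{z\in C}{\text{minimise}}\quad f(z)\qquad\text{subject to}\quad g(z)\preceq0,
\]
where $C\subset\R^n$ is compact and convex and $f,g^{(1)},\dots,g^{(m)}:\R^n\to\R$ are convex. We assume that $P$ is feasible, denote its value by $f^\star$, and fix $G>0$ with $\|g(z)\|\le G$ on $C$. For $\theta\succeq0$ let
\[
L(z,\theta):=f(z)+\theta^Tg(z),\qquad q(\theta):=\min_{z\in C}L(z,\theta)\le f^\star .
\]
Throughout, we assume there is a $\lambda^\star\succeq0$ with $q(\lambda^\star)=f^\star$. This is automatic under the Slater condition.

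\begin{definition}[Admissible Scale]
A triple $(\Lambda,F,\upsilon)$ with $F>0$ and $0<\upsilon\le G$ is \emph{admissible} if $\Lambda\subseteq\R^m_+$ is closed, convex and contains $0$ and $\lambda^\star$, and
\[
f^\star-q(0)\le F,\qquad \upsilon\|\theta\|\le F+f^\star-q(\theta)\quad\text{for all }\theta\in\Lambda .
\]
\end{definition}

\begin{lemma}[Two Scales]\label{lem:scale}
(a) If $\bar z\in C$ satisfies $g(\bar z)\preceq-\upsilon\1$ with $\upsilon>0$, then $(\R^m_+,F,\upsilon)$ is admissible for every positive $F\ge f(\bar z)-\min_Cf$.
(b) If $R>0$ and $R\ge\|\lambda^\star\|$, then $(\{\theta\succeq0:\|\theta\|\le R\},GR,G)$ is admissible.
\end{lemma}
\begin{IEEEproof}
(a) We have $\upsilon\le G$ and $q(0)=\min_Cf\le f^\star\le f(\bar z)$. Also $q(\theta)\le f(\bar z)-\upsilon\|\theta\|\le f^\star+F-\upsilon\|\theta\|$. (b) The function $q$ is $G$-Lipschitz, and $G\|\theta\|\le GR$ on $\Lambda$.
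\end{IEEEproof}

\subsection{Descent \& Approximate Feedback}
Fix an admissible triple. At the start of slot $k$ we receive a measurement $s_k\in\R^m$ and announce a multiplier $\mu_k\in\Lambda$. A decision $z_k\in C$ is then taken. We impose two conditions, with $0\le\epsilon\le F$ and $\sigma\ge0$:
\begin{itemize}
\item[(i)] \emph{Descent.} $L(z_k,\mu_k)\le q(\mu_k)+\epsilon$.
\item[(ii)] \emph{Approximate feedback.} $\|s_k-\sum_{i<k}g(z_i)\|\le\sigma$.
\end{itemize}
Subject to these, $z_k$ and $s_k$ may be chosen by an adversary who knows the whole past. The restriction $\epsilon\le F$ is harmless since $F$ can be increased. Condition (i) is the descent condition of \cite{vl}. Condition (ii) is the closeness of partial sums that \cite{vl} uses to construct approximate multipliers.

\subsection{Extended Dual Gap}
It is convenient to work on all of $\R^m$. Define
\[
h(y):=\min_{\theta\in\Lambda}\big\{f^\star-q(\theta)+3G\|y-\theta\|\big\},\qquad y\in\R^m .
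\]
The minimum is attained, and $h$ is convex because it is a partial minimum of a jointly convex function. Admissibility and the triangle inequality give
\begin{equation}\label{eq:h}
h\ge0,\qquad h(\lambda^\star)=0,\qquad \upsilon\|y\|-F\le h(y)\le F+3G\|y\| .
\end{equation}
The filter will compute a point $y_k\in\R^m$ and announce its Euclidean projection $\mu_k$ onto $\Lambda$. Let $e_k$ be the unit vector in direction $y_k-\mu_k$, with $e_k=0$ if $y_k=\mu_k$, and put
\[
d_k:=g(z_k)-2Ge_k,\qquad\text{so that }\|d_k\|\le3G .
\]

\begin{lemma}[Gap Inequality]\label{lem:gap}
Under condition (i),
\begin{align}
L(z_k,\theta)&\le f^\star+\epsilon+(\theta-y_k)^Td_k &&\text{for all }\theta\in\Lambda,\label{eq:primal}\\
(y-y_k)^Td_k&\ge\tfrac13h(y_k)-h(y)-\epsilon &&\text{for all }y\in\R^m.\label{eq:gap}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $\theta\in\Lambda$ we have $(\theta-\mu_k)^Te_k\le0$, so $-2G(\theta-y_k)^Te_k\ge2G\|y_k-\mu_k\|$. Hence
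\begin{align*}
(\theta-y_k)^Td_k&\ge(\theta-\mu_k)^Tg(z_k)+G\|y_k-\mu_k\|\\
&\ge L(z_k,\theta)-q(\mu_k)-\epsilon+G\|y_k-\mu_k\|\\
&\ge L(z_k,\theta)-f^\star-\epsilon+\tfrac13h(y_k).
\end{align*}
The last step uses $f^\star-q(\mu_k)\ge0$ and the definition of $h$. This gives (\ref{eq:primal}). For (\ref{eq:gap}), take the $\theta$ attaining $h(y)$, and use $L(z_k,\theta)\ge q(\theta)$ and $(y-\theta)^Td_k\ge-3G\|y-\theta\|$.
\end{IEEEproof}

\section{Filtering}

In this section we construct the multipliers. The filter maintains an ellipsoid lying \emph{inside} a level set of $h$ and uses its shape as a gain matrix. The gain is then small in the directions where a measurement error would be expensive.

\subsection{The Filter}
Choose $\gamma\in(0,1/144]$ and set
\[
J:=2\sigma+3G,\qquad \kappa:=\frac{252m}{\gamma},\qquad \beta:=\frac1{72m},\qquad W:=\frac{2\kappa J}{\gamma}.
\]
Time is divided into \emph{frames}. The state is constant during a frame. It consists of a centre $c\in\R^m$, a symmetric positive definite matrix $H$, an anchor $p\in\R^m$ and a tolerance $\rho>0$. Initially
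\[
c=p=0,\qquad H=\frac{F}{3G}I,\qquad\rho=\frac1{48}.
\]
When discussing one frame we number its slots $t=1,2,\dots$ and index all sequences accordingly. Write $H=\sum_ja_jv_jv_j^T$ with $v_1,\dots,v_m$ orthonormal, and define
\[
w(x):=\sum_{j=1}^m\sinh(v_j^Tx/W)\,v_j .
\]
The displacement since the start of the frame, and its computable estimate, are
\[
\xi_t:=\sum_{i<t}d_i,\qquad\hat\xi_t:=s_t-s_1-2G\sum_{i<t}e_i .
\]
By (ii), $\|\hat\xi_t-\xi_t\|\le2\sigma$. In slot $t$ the filter computes
\begin{equation}\label{eq:filter}
\omega_t:=\max\Big\{1,\frac{\|w(\hat\xi_t)\|}{\kappa}\Big\},\qquad
\Delta_t:=\frac{Hw(\hat\xi_t)}{\omega_t},\qquad y_t:=c+\Delta_t,
\end{equation}
and announces the projection $\mu_t$ of $y_t$ onto $\Lambda$. Note that $\|H^{-1}\Delta_t\|\le\kappa$, with equality if $\omega_t>1$. We call slots with $\omega_t>1$ \emph{saturated}.

After each slot $T$ of the frame, on receiving $s_{T+1}$, the filter forms $\Omega_T:=\sum_{t\le T}\omega_t$ and applies the following tests. All right-hand sides use the old state.

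\emph{Stretch.} If $T\le(1-\gamma)\Omega_T$, end the frame and, with $\pi_t:=\omega_t/\Omega_T$, set
\[
c\leftarrow c+16\beta(p-c)+\beta\sum_{t\le T}\pi_t\Delta_t,\qquad
H\leftarrow(1-18\beta)\Big(H^2+\frac{2\beta}{\kappa}\sum_{t\le T}\pi_t\Delta_t\Delta_t^T\Big)^{1/2}.
\]

\emph{Contract.} Otherwise, if $\|\hat\xi_{T+1}\|+J\le\upsilon\rho T$, end the frame and, with $\bar y:=\frac1T\sum_{t\le T}y_t$, set
\[
c\leftarrow\tfrac12(c+\bar y),\qquad H\leftarrow\tfrac12H,\qquad p\leftarrow\bar y,\qquad\rho\leftarrow\tfrac58\rho .
\]

If neither test succeeds the frame continues. The filter never sees $z_k$, $f$ or $g$, and it uses neither $\epsilon$ nor a time horizon. Apart from the projection, it needs $O(m^2)$ operations per slot and one eigendecomposition per frame.

\subsection{Properties of a Frame}
Conditions (i) and (ii) are assumed in Lemmas \ref{lem:drift}--\ref{lem:count}, which are proved in the appendix.

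\begin{definition}[Valid State]
Let $\delta:=24\epsilon+96F\rho$ and $E:=\{c+Hu:\|u\|\le1\}$. The state is \emph{valid} if $h\le\delta$ on $E$ and $h(p)\le\delta/2$.
\end{definition}
The initial state has $\delta\ge2F$ and is valid by (\ref{eq:h}). We always have $\rho\le1/48$, and so $24\epsilon\le\delta\le26F$. By (\ref{eq:h}), in a valid state $E$ lies in the ball of radius $(F+\delta)/\upsilon$ about the origin. Therefore
\begin{equation}\label{eq:size}
\max\{\|c\|,\|H\|\}\le(F+\delta)/\upsilon\le27F/\upsilon .
\end{equation}

\begin{lemma}[Weighted Drift]\label{lem:drift}
Consider the first $T$ slots of a frame with valid state, and let $r_t:=(c-y_t)^Td_t$. Then
\begin{itemize}
\item[(a)] $\sum_{t\le T}\omega_th(y_t)\le4\delta\,\Omega_T$;
\item[(b)] if $T>(1-\gamma)\Omega_T$, then $\sum_{t\le T}r_t\le3\gamma\delta T$.
\end{itemize}
\end{lemma}
Part (b) says that slots are cheap as long as there is little saturation. Part (a) says that the visited points have small gap on average under the weights $\omega_t$. Saturated points lie far outside $E$, so when they carry appreciable weight the level set must be much larger than $E$.

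\begin{lemma}[Progress]\label{lem:progress}
A stretch or a contraction takes a valid state to a valid state. A stretch of a valid state at least doubles $\det H$.
\end{lemma}

Thus every state is valid. Since the volume of $E$ is bounded, there can be only a few frames. Put $\ell_k:=\ln(6\kappa kG/\upsilon)$ and $X_k:=\sqrt m\,W\ell_k$.

\begin{lemma}[Few Frames, Small Displacements]\label{lem:count}
At most $5m\ell_k$ frames meet the first $k$ slots. If slot $t$ of a frame is among these $k$ slots, then $\|\xi_{t+1}\|\le X_k$ and $\|\hat\xi_t\|+J\le X_k$.
\end{lemma}

\section{Descent With Filtered Multipliers is Nearly Optimal}

We can now state the main result. Let
\[
B_k:=5m\ell_kX_k=\frac{2520\,m^{5/2}(2\sigma+3G)}{\gamma^2}\,\ln^2\Big(\frac{1512\,mGk}{\gamma\upsilon}\Big).
\]

\begin{theorem}[Fast Approximate Solution]\label{th:main}
Suppose $\bar z\in C$ satisfies $g(\bar z)\preceq-\upsilon\1$ with $\upsilon>0$, and let $F\ge\max\{f(\bar z)-\min_Cf,\ \epsilon\}$ be positive. Run the filter with $\Lambda=\R^m_+$, so that $\mu_k=[y_k]^+$. If conditions (i) and (ii) hold in slots $1,\dots,k$, then
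\begin{equation}\label{eq:main}
-\frac{FB_k}{\upsilon k}\le f(z^\diamond_k)-f^\star\le(1+72\gamma)\epsilon+\frac{30FB_k}{\upsilon k},
\qquad\big\|[g(z^\diamond_k)]^+\big\|\le\frac{B_k}{k}.
\end{equation}
Moreover $\|\sum_{i\le k}d_i\|\le B_k$, and the queue $Q_{i+1}=[Q_i+g(z_i)]^+$ with $Q_1=0$ satisfies $\|Q_{k+1}\|_\infty\le2B_k$.
\end{theorem}
\begin{IEEEproof}
Given in the appendix.
\end{IEEEproof}

With exact descent, one run of the filter therefore converges to the optimal value itself, although the measurement errors never die out. Accuracy $\zeta$ takes $O(\zeta^{-1}\log^2\zeta^{-1})$ slots, with queues of size $O(\log^2\zeta^{-1})$. The corresponding figures for (\ref{eq:vl}) are $O(\zeta^{-2})$ and $O(\zeta^{-1})$. The proof shows that the upper bound in (\ref{eq:main}) also holds for the average cost $\frac1k\sum_{i\le k}f(z_i)$.

The Slater condition can be dropped if a term in $\epsilon$ is allowed in the constraint violation. This covers linear equality constraints, for example.

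\begin{corollary}[No Slater Point]\label{cor:noslater}
Let $R\ge\max\{2\|\lambda^\star\|,\epsilon/G\}$ be positive, and run the filter with the triple of Lemma \ref{lem:scale}(b). Under (i) and (ii),
\[
|f(z^\diamond_k)-f^\star|\le\mathcal E_k,\qquad\big\|[g(z^\diamond_k)]^+\big\|\le\frac{2\mathcal E_k}{R},\qquad
\text{where }\ \mathcal E_k:=(1+72\gamma)\epsilon+\frac{31RB_k}{k}.
\]
\end{corollary}
\begin{IEEEproof}
Given in the appendix.
\end{IEEEproof}

\subsection{Some Examples}\label{sec:ex}
We keep the Slater point, the filter and condition (i) of Theorem \ref{th:main}, and describe three sources of measurements.

\subsubsection{Approximate Multipliers}
The filter can be driven directly by the sequence $\tilde\lambda_k$ of \cite{vl}, provided the recursion is started away from zero.

\begin{corollary}\label{cor:vl}
Let $\lambda_k$ and $\tilde\lambda_k$ satisfy (\ref{eq:vl}) with $\lambda_1\succeq\alpha GK\1$, for instance with $\alpha=1/K$ and $\lambda_1=G\1$. Take $s_k=(\tilde\lambda_k-\lambda_1)/\alpha$ and $\sigma=\sqrt m\,\sigma_0$. Then (\ref{eq:main}) holds for all $k\le K$.
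\end{corollary}
\begin{IEEEproof}
The projection in (\ref{eq:vl}) is inactive for $K$ steps. Hence $\lambda_k=\lambda_1+\alpha\sum_{i<k}g(z_i)$, and (ii) holds.
\end{IEEEproof}

\subsubsection{Discrete Actions With Delayed Reports}
Let $C$ be the convex hull of a finite action set $D$ and let $g(z)=Az-b$. By \cite[Theorem 4]{vl}, for any sequence $z_k\in C$ one can select actions $x_k\in D$ online so that $\|\sum_{i\le k}(z_i-x_i)\|_\infty\le\sigma_D$ for all $k$, where $\sigma_D$ depends only on $D$. The physical queues are $Q'_{k+1}=[Q'_k+Ax_k-b_k]^+$ with $Q'_1=0$, where $\|\sum_{i\le k}(b_i-b)\|_\infty\le\sigma_b$ for all $k$. Queue $j$ keeps a count of arrivals minus offered service, and reports it with an arbitrary delay $\tau^{(j)}_k\in\{0,\dots,\bar\tau\}$:
\[
s^{(j)}_k=\sum_{i<k-\tau^{(j)}_k}(Ax_i-b_i)^{(j)} .
\]

\begin{corollary}
Let $\sigma_1:=\|A\|_\infty\sigma_D+\sigma_b$ and $\sigma:=\sqrt m\,\sigma_1+\bar\tau G$. Then for all $k$, (\ref{eq:main}) holds, $\|x^\diamond_k-z^\diamond_k\|_\infty\le\sigma_D/k$, and $\|Q'_{k+1}\|_\infty\le2B_k+2\sigma_1$.
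\end{corollary}
\begin{IEEEproof}
The partial sums of $Ax_i-b_i$ and of $g(z_i)$ differ by at most $\sigma_1$ in each element. The delays omit some elements of the last $\bar\tau$ vectors $g(z_i)$, which contributes at most $\bar\tau G$ in norm. So (ii) holds. An element of a queue that starts empty equals the largest sum of its increments over a final, possibly empty, interval of time. Hence $\|Q'_{k+1}-Q_{k+1}\|_\infty\le2\sigma_1$.
\end{IEEEproof}

Since $f$ and $g$ are Lipschitz on $C$, the averaged discrete actions converge at the same rate as $z^\diamond_k$. The mean $b$ need not be known, because it does not affect the minimisers of the Lagrangian.

\subsubsection{Queue Occupancies Only}
Suppose only a reading $\tilde Q_k$ of a physical queue $Q''_k$ is available, with $\|\tilde Q_k-Q''_k\|\le\sigma$, but dummy traffic may be added. Fix a horizon $K$, start from $Q''_1=B_K\1$, and in slot $k$ add the traffic $-2Ge_k\succeq0$. This affects only queues whose multiplier is zero, and gives $Q''_{k+1}=[Q''_k+d_k]^+$. Take $s_k=\tilde Q_k-Q''_1+2G\sum_{i<k}e_i$.

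If the projection is inactive before slot $k\le K$, then (ii) holds in slots $1,\dots,k$. Theorem \ref{th:main} gives $\|\sum_{i\le k}d_i\|\le B_K$, so the projection is inactive in slot $k$ too. By induction, (\ref{eq:main}) holds and $\|Q''_{k+1}\|_\infty\le2B_K$ for all $k\le K$.

\section{Lower Bounds}

The first result shows that the gain in Corollary \ref{cor:vl} could not come from a sharper analysis of (\ref{eq:vl}). The second shows that only logarithmic factors in $k$ remain to be gained. Both are proved in the appendix.

\begin{theorem}[Unfiltered Multipliers]\label{th:low1}
Let $\alpha>0$, $\lambda_1\in[0,1]$, $\sigma_0\ge0$, and let $k\ge4(1+\sigma_0)$ be even. There is a problem with $m=1$, $G=\upsilon=1$ and $F=4$, and a run of (\ref{eq:vl}) in which each $z_i$ exactly minimises $L(\cdot,\tilde\lambda_i)$, such that
\[
|f(z^\diamond_k)-f^\star|\ge\tfrac12\sqrt{(1+\sigma_0)/k}.
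\]
\end{theorem}

\begin{theorem}[Arbitrary Filters]\label{th:low2}
Let $k\ge1+2\sigma$. For every deterministic rule that computes $\mu_i$ from $s_1,\dots,s_i$ there is a problem with $m=1$, $G=3/2$, $\upsilon=1/2$ and $F=2$, and a run satisfying (i) with $\epsilon=0$ and (ii), such that
\[
|f(z^\diamond_k)-f^\star|\ge\frac{1+\sigma}{3k}.
\]
\end{theorem}

\section{Conclusions}
Approximate minimisation of the Lagrangian, with constraint sums known up to a bounded error, is enough for the time average to converge at rate $(1+\sigma)/k$ up to logarithms, and for queues to stay polylogarithmic. The square-root rate comes from using a fixed multiple of the queue as the multiplier. We have not determined whether the logarithms are necessary or what the best dependence on $m$ is. We also leave open the case where only the occupancy of a frequently empty queue can be read and no dummy traffic is allowed.

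\section*{Appendix: Proofs}

\subsection*{Proof of Lemma \ref{lem:drift}}
Let $\delta^+:=\delta+\epsilon\le\frac{25}{24}\delta$. The minimum of $(y-y_t)^Td_t$ over $y\in E$ is $r_t-\|Hd_t\|$. Since $h\le\delta$ on $E$, (\ref{eq:gap}) gives
\begin{equation}\label{eq:dom}
r_t+\delta^+\ge\|Hd_t\|+\tfrac13h(y_t),
\end{equation}
and both terms on the right are non-negative.

Define the potential
\[
\Phi(x):=W\sum_{j=1}^ma_j\big(\cosh(v_j^Tx/W)-1\big).
\]
Then $\Phi\ge0$, $\Phi(0)=0$ and $\nabla\Phi=Hw$. Every $x$ on the segment from $\xi_t$ to $\xi_{t+1}$ satisfies $\|x-\hat\xi_t\|\le J$. For real $a,a'$ we have $|\sinh a-\sinh a'|\le|a-a'|\exp(|a-a'|)\cosh a'$. Also $\cosh(v_j^T\hat\xi_t/W)\le1+\|w(\hat\xi_t)\|\le1+\kappa\omega_t$ for each $j$. As $J/W=\gamma/(2\kappa)$, it follows that
\[
\|w(x)-w(\hat\xi_t)\|\le\frac{\gamma}{2\kappa}\exp\Big(\frac{\gamma}{2\kappa}\Big)(1+\kappa\omega_t)\le\gamma\omega_t .
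\]
By (\ref{eq:filter}), $w(\hat\xi_t)^THd_t=\omega_t\Delta_t^Td_t=-\omega_tr_t$. Integrating $\nabla\Phi$ along the segment and using (\ref{eq:dom}),
\[
\Phi(\xi_{t+1})-\Phi(\xi_t)\le\omega_t\big(-r_t+\gamma\|Hd_t\|\big)
\le\omega_t\big(\delta^+-(1-\gamma)(r_t+\delta^+)\big).
\]
Summing over $t\le T$, with $\xi_1=0$ and $\Phi\ge0$, yields
\begin{equation}\label{eq:weighted}
\sum_{t\le T}\omega_t(r_t+\delta^+)\le\frac{\delta^+\Omega_T}{1-\gamma}.
\end{equation}
Part (a) follows from (\ref{eq:dom}) and (\ref{eq:weighted}), because $3\delta^+/(1-\gamma)\le4\delta$.

For (b), we have $r_t+\delta^+\ge0$ and $\omega_t\ge1$, so the weights on the left of (\ref{eq:weighted}) can be dropped. With $\Omega_T<T/(1-\gamma)$ and $\gamma\le1/144$, this gives
\[
\sum_{t\le T}r_t\le\big((1-\gamma)^{-2}-1\big)\delta^+T\le3\gamma\delta T .
\]

\subsection*{Proof of Lemma \ref{lem:progress}}
Primes denote the new state, and sums run over the $T$ slots of the frame.

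\emph{Contraction.} The stretch test failed, so Lemma \ref{lem:drift}(b) applies. The contraction test gives $\|\xi_{T+1}\|\le\upsilon\rho T$. By (\ref{eq:h}) and (\ref{eq:size}), $\|\lambda^\star-c\|\le(2F+\delta)/\upsilon$. Using convexity of $h$ and (\ref{eq:gap}) with $y=\lambda^\star$,
\begin{align*}
h(\bar y)&\le3\epsilon+\frac3T\Big((\lambda^\star-c)^T\xi_{T+1}+\sum_tr_t\Big)\\
&\le(3\epsilon+6F\rho)+3\rho\delta+9\gamma\delta
\le\frac\delta8+\frac\delta{16}+\frac\delta{16}=\frac\delta4 .
\end{align*}
Now $E'=\frac12E+\frac12\bar y$ and $\delta'\ge\frac58\delta$. Hence $h\le\frac12\delta+\frac18\delta\le\delta'$ on $E'$, and $h(p')\le\delta/4\le\delta'/2$.

\emph{Stretch.} Here $p$ and $\delta$ do not change. Consider the compact convex sets
\[
Z:=\Big\{c+\sum_t\pi_t\phi_t\Delta_t:\ \phi_t\in[0,1]\Big\},\qquad
M:=(1-18\beta)E+16\beta p+2\beta Z .
\]
A point of $Z$ equals $\sum_t\pi_t(\phi_ty_t+(1-\phi_t)c)$. By convexity, $h\ge0$ and Lemma \ref{lem:drift}(a), we have $h\le4\delta+\delta$ on $Z$. Therefore, on $M$,
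\[
h\le(1-18\beta)\delta+8\beta\delta+10\beta\delta=\delta .
\]
For validity it remains to show $E'\subseteq M$. For $u\in\R^m$ put $S(u):=\sum_t\pi_t|u^T\Delta_t|$. The maximum of $u^Tx$ over $Z$ is $u^Tc+\frac12\sum_t\pi_tu^T\Delta_t+\frac12S(u)$, and so
\[
\max_{x\in M}u^T(x-c')=(1-18\beta)\|Hu\|+\beta S(u).
\]
Since $\|H^{-1}\Delta_t\|\le\kappa$, we have $|u^T\Delta_t|\le\kappa\|Hu\|$. Hence
\begin{align*}
\|H'u\|^2&=(1-18\beta)^2\Big(\|Hu\|^2+\frac{2\beta}\kappa\sum_t\pi_t(u^T\Delta_t)^2\Big)\\
&\le(1-18\beta)^2\big(\|Hu\|+\beta S(u)\big)^2 .
\end{align*}
The support function of $E'$ is thus at most that of $M$, so $E'\subseteq M$.

Finally we bound the determinant. The saturated slots have total weight $\sum_{t:\,\omega_t>1}\pi_t\ge(\Omega_T-T)/\Omega_T\ge\gamma$, so $\sum_t\pi_t\|H^{-1}\Delta_t\|^2\ge\gamma\kappa^2$. For positive semidefinite $N$ we have $\det(I+N)\ge1+\operatorname{tr}N$. Together with Bernoulli's inequality and $2\beta\kappa\gamma=7$, this gives
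\[
\Big(\frac{\det H'}{\det H}\Big)^2\ge\Big(1-\frac1{4m}\Big)^{2m}(1+2\beta\kappa\gamma)\ge\frac12\cdot8=4 .
\]

\subsection*{Proof of Lemma \ref{lem:count}}
Let $n_c$ and $n_s$ be the numbers of contractions and stretches that precede slot $k$. A contraction among them requires $3\upsilon\le J\le\upsilon\rho k$. If $n_c\ge1$, the last one has $\rho=\frac1{48}(\frac58)^{n_c-1}$. Hence $(\frac85)^{n_c}\le k$ and $n_c\le2.2\ln k$.

By Lemma \ref{lem:progress} and (\ref{eq:size}), the matrix in use in slot $k$ satisfies
\[
\Big(\frac F{3G}\Big)^m2^{\,n_s-mn_c}\le\det H\le\Big(\frac{27F}\upsilon\Big)^m .
\]
So $n_s\le mn_c+m\log_2(81G/\upsilon)$. The number of frames is therefore
\[
1+n_c+n_s\le1+4.4\,m\ln k+1.5\,m\ln(81G/\upsilon)\le5m\ell_k .
\]

For the second claim it suffices to show $\|\xi_t\|\le X_k-2J$. This is clear for $t=1$. If $t\ge2$, the stretch test failed after slot $t-1$, so $\omega_{t-1}\le\Omega_{t-1}\le2k$ and $\|w(\hat\xi_{t-1})\|\le2\kappa k$. Inverting $\sinh$ gives $|v_j^T\hat\xi_{t-1}|\le W\ln(5\kappa k)$ for every $j$. Hence
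\[
\|\xi_t\|\le\|\hat\xi_{t-1}\|+J\le\sqrt m\,W\ln(5\kappa k)+J\le X_k-2J,
\]
where the last step uses $W\ln(6/5)\ge3J$.

\subsection*{Proof of Theorem \ref{th:main} and Corollary \ref{cor:noslater}}
We begin with an arbitrary admissible triple. Split the first $k$ slots into frames, truncating the last one at slot $k$. The argument does not use the tests made after slot $k$, so it needs (i) and (ii) only in slots $1,\dots,k$. Summing the displacements of the frames, Lemma \ref{lem:count} gives
\begin{equation}\label{eq:sumd}
\Big\|\sum_{i\le k}d_i\Big\|\le5m\ell_kX_k=B_k .
\end{equation}

Consider one of these frames, with $T$ slots. We bound the three terms of
\[
-\sum_{t\le T}y_t^Td_t=\sum_{t<T}r_t+r_T-c^T\xi_{T+1}.
\]
If $T\ge2$, both tests failed after slot $T-1$. So Lemma \ref{lem:drift}(b) applies to the first $T-1$ slots, and $\upsilon\rho(T-1)<\|\hat\xi_T\|+J\le X_k$. Thus
\[
\sum_{t<T}r_t\le(72\gamma\epsilon+288\gamma F\rho)(T-1)\le72\gamma\epsilon T+2FX_k/\upsilon ,
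\]
and the final bound is trivial if $T=1$. By (\ref{eq:size}) and $3G\kappa\le\gamma W/2$,
\[
r_T\le3G\kappa\|H\|\le FX_k/\upsilon,\qquad -c^T\xi_{T+1}\le27FX_k/\upsilon .
\]
Adding over at most $5m\ell_k$ frames, we obtain $-\sum_{i\le k}y_i^Td_i\le72\gamma\epsilon k+30FB_k/\upsilon$. Combining this with (\ref{eq:primal}), (\ref{eq:sumd}) and convexity, every $\theta\in\Lambda$ satisfies
\begin{equation}\label{eq:master}
L(z^\diamond_k,\theta)\le\frac1k\sum_{i\le k}L(z_i,\theta)
\le f^\star+(1+72\gamma)\epsilon+\Big(\frac{30F}\upsilon+\|\theta\|\Big)\frac{B_k}k .
\end{equation}
Let $V:=\|[g(z^\diamond_k)]^+\|$. From $L(z^\diamond_k,\lambda^\star)\ge f^\star$ we also have
\begin{equation}\label{eq:lower}
f(z^\diamond_k)-f^\star\ge-\|\lambda^\star\|V .
\end{equation}

\emph{Theorem \ref{th:main}.} The upper bound on the objective is (\ref{eq:master}) with $\theta=0$. Since $\Lambda=\R^m_+$, we have $e_i\preceq0$ and so $g(z_i)\preceq d_i$. By convexity $g(z^\diamond_k)\preceq\frac1k\sum_{i\le k}d_i$, and (\ref{eq:sumd}) gives $V\le B_k/k$. The lower bound follows from (\ref{eq:lower}) and $\|\lambda^\star\|\le F/\upsilon$. Finally, unrolling the queue recursion,
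\[
Q^{(j)}_{k+1}=\max_{0\le l\le k}\ \sum_{i=l+1}^kg^{(j)}(z_i)\le\max_{0\le l\le k}\ \sum_{i=l+1}^kd^{(j)}_i\le2B_k,
\]
because (\ref{eq:sumd}) holds at every time up to $k$ and $B_k$ is increasing in $k$.

\emph{Corollary \ref{cor:noslater}.} Now $F/\upsilon=R$. Take $\theta=R[g(z^\diamond_k)]^+/V$ in (\ref{eq:master}), or $\theta=0$ if $V=0$. This gives $f(z^\diamond_k)-f^\star+RV\le\mathcal E_k$. By (\ref{eq:lower}), $f(z^\diamond_k)-f^\star\ge-RV/2$. Hence $RV/2\le\mathcal E_k$, and both claims follow.

\subsection*{Proof of Theorem \ref{th:low1}}
Let $C=[0,1]^2$, $g(z)=z^{(1)}-z^{(2)}$ and $f(z)=-az^{(1)}+a'z^{(2)}$ with $0\le a\le a'\le2$. Then $f^\star=0$, and the Slater point $(0,1)$ gives the stated constants. The point $(1,0)$ minimises $L(\cdot,\theta)$ when $\theta\le a$, and $(0,1)$ does so when $\theta\ge a'$. Put $\zeta:=\sqrt{(1+\sigma_0)/k}\le\frac12$.

Case (i): $\alpha(1+\sigma_0)\ge\zeta$. Take $a=\lambda_1$ and $a'=\lambda_1+\zeta$. In odd slots let $\tilde\lambda_i=\lambda_1$ and $z_i=(1,0)$. In even slots let $\tilde\lambda_i=\lambda_1+\alpha(1+\sigma_0)\ge a'$ and $z_i=(0,1)$. Then $\lambda_i$ alternates between $\lambda_1$ and $\lambda_1+\alpha$, so (\ref{eq:vl}) holds. As $k$ is even, $f(z^\diamond_k)=\zeta/2$.

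Case (ii): $\alpha(1+\sigma_0)<\zeta$. Then $\alpha<\frac12$ and $\alpha k<1/\zeta$. Take $a=a'=\lambda_1+1$ and $\tilde\lambda_i=\lambda_i$. Let $z_i=(1,0)$ if $\lambda_i<a$, and $z_i=(0,1)$ otherwise. The sequence $\lambda_i$ rises in steps of $\alpha$ until it is at least $a$, and afterwards stays at or above $a-\alpha>0$. The projection is never active, so
\[
g(z^\diamond_k)=\frac{\lambda_{k+1}-\lambda_1}{\alpha k}\ge\min\Big\{1,\frac{1-\alpha}{\alpha k}\Big\}\ge\frac\zeta2 .
\]
Since $f=-ag$ and $a\ge1$, the claim follows.

\subsection*{Proof of Theorem \ref{th:low2}}
Let $C=[-1,1]$, $f(z)=-z$ and $g(z)=z-b$ with $|b|\le\frac12$. The Slater point $-1$ gives the stated constants, and $|f(z^\diamond_k)-f^\star|=|z^\diamond_k-b|$. Let $z_i=1$ if $\mu_i\le1$ and $z_i=-1$ otherwise. This is an exact minimiser for every $b$.

In slots $1,\dots,k$ the measurements $s_i=\sum_{l<i}z_l$ satisfy (ii) for both $b=\sigma/k$ and $b=-\sigma/k$. The two runs coincide, so one of them has error at least $\sigma/k$. If instead $b=1/(2k)$ and the measurements are exact, the error is at least $1/(2k)$, because $kz^\diamond_k$ is an integer. Finally, $\max\{\sigma,\frac12\}\ge(1+\sigma)/3$.

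\end{document}
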